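\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs,theorem}
\usepackage[round]{natbib}

\theoremstyle{change}
\theorembodyfont{\slshape}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{proof}{\par\textbf{Proof: }}{\hfill\#\par\medskip}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fp}{\boldsymbol{p}}
\newcommand{\fu}{\boldsymbol{u}}
\newcommand{\fg}{\boldsymbol{g}}
\newcommand{\fU}{\boldsymbol{U}}
\newcommand{\fZ}{\boldsymbol{Z}}
\newcommand{\fmu}{\boldsymbol{\mu}}
\newcommand{\fS}{\boldsymbol{\Sigma}}
\newcommand{\w}[1]{\mathsf{#1}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rK}{\mathrm{K}}
\newcommand{\iid}{i.\,i.\,d.}
\begin{document}

\title{Transcripts in Time Series:\\ A Short Derivation of Their Asymptotic Distribution}
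\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transcripts describe how an ordinal pattern changes from one time step to the next. Wei\ss{} and Amig\'o showed that their frequencies are asymptotically normal under summable strong mixing, and computed the limiting covariance matrix under serial independence. Their argument rests on Ibragimov's central limit theorem and on a classification of 5880 permutations. We prove both results in full without these ingredients. Asymptotic normality follows from one scalar recursion for characteristic functions, whose error vanishes by dominated convergence. The covariance matrix follows by hand from two symmetries and a $3\times3$ table of quadratic polynomials. The null distributions of all eight transcript-based dependence tests are obtained as consequences.
\end{abstract}

\section{Introduction}

Ordinal patterns (OPs), introduced by \citet{bandt02}, retain only the order relations within short segments of a time series. Since OPs are permutations, two of them can be compared through their quotient in the symmetric group, the \emph{transcript} of \citet{monetti09}. Recently, \citet{wa26} used the transcripts of successive OPs, together with the associated Cayley and Kendall distances, to construct nonparametric tests for serial dependence. These tests are based on a central limit theorem (CLT) for transcript frequencies (their Theorem~4.1) and on its explicit form for independent and identically distributed (\iid) data (their Corollary~4.2).

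For the CLT, they refer to an argument of \citet{sw26}, which in turn invokes \citet[Theorem~18.6.3]{il71}. The substance thus lies in the CLT of \citet{ibragimov62} for bounded mixing sequences, for which several proofs are known. The classical one uses large and small blocks and a fourth-moment estimate. Others pass through a martingale approximation and a martingale CLT \citep[Chapter~5]{hh80}, or through Stein's method, where a fourfold sum of covariances has to be controlled \citep{bolthausen82}. Closest to our argument is the Lindeberg method of \citet{rio97}; see also \citet{neumann13}. These works cover more general settings than ours, and we take from Rio the idea of adding one summand at a time and expanding its covariance with the other summands into a telescoping sum. For the explicit covariance matrix, \citet{wa26} sort all $5!+6!+7!=5880$ OPs of lengths 5, 6, and~7 by the transcripts they contain. The first two classifications fill two appendix tables, and the third is not printed.

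In this paper, we shorten both steps. For the CLT, Rio's telescoping is applied to a single scalar recursion, and each resulting term needs only two crude bounds. No blocks, martingales, higher moments of sums, quantile estimates, or auxiliary Gaussian variables occur, and the only limit theorem from probability that we use is L\'evy's continuity theorem. For the covariance matrix, we code each OP by the position of its median. Two symmetries then split the matrix into blocks of sizes $3$, $1$, and~$1$, whose entries are means of polynomials of low degree. This splitting is in the spirit of the pattern contrasts of \citet{bandt23} for single OPs, two of which also depend only on the position of the median. Conditioning on uniform variables and integrating out the others is a standard device for permutation patterns; see, e.\,g., \citet{hofer17} and \citet{bks26}.

The article is organized as follows. Section~\ref{sec:prelim} fixes the notation and introduces the coding. Section~\ref{sec:dist} derives the marginal and bivariate moments of transcripts in the \iid\ case. Section~\ref{sec:asym} proves the CLT, which needs nothing from Section~\ref{sec:dist}, and then deduces the null distributions. Section~\ref{sec:concl} concludes.

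\numberwithin{thm}{subsection}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Transcripts, distances, and mixing}

Let $(X_t)_{t\in\mathbb Z}$ be a real-valued process without ties (almost surely). Its OP at time~$t$ is the permutation $\pi_t=(i_1,i_2,i_3)$ with $X_{t+i_1-1}<X_{t+i_2-1}<X_{t+i_3-1}$. We number the elements of $S_3$ lexicographically, from $\pi^{[1]}=(1,2,3)$ to $\pi^{[6]}=(3,2,1)$. The transcript is $\tau_t=\pi_{t+1}\circ\pi_t^{-1}$, where the left factor acts first. In other words, $\tau_t$ lists the positions that the entries of $\pi_{t+1}$ occupy in~$\pi_t$. The Cayley distance $d_{\rC,t}$ and the Kendall distance $d_{\rK,t}$ are the least numbers of transpositions and of adjacent transpositions, respectively, whose product is~$\tau_t$. For $\pi^{[1]},\ldots,\pi^{[6]}$, they equal $0,1,1,2,2,1$ and $0,1,1,2,2,3$, respectively.

Let $Z_{t,k}$ be the indicator of $\tau_t=\pi^{[k]}$, and let $\fZ_t=(Z_{t,1},\ldots,Z_{t,6})^\top$. For a (strictly) stationary series $(\tau_t)$, we write
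\[
\fp_\tau=E[\fZ_0],\qquad \mathbf P_\tau(h)=E[\fZ_0\fZ_h^\top],\qquad \widehat\fp_\tau=\frac1n\sum_{t=1}^n\fZ_t .
\]
The vectors $\fp_\rC,\widehat\fp_\rC$ and $\fp_\rK,\widehat\fp_\rK$ contain the probabilities and relative frequencies of the distances. The mixing coefficient $\alpha_h$ is the supremum of $|P(G\cap H)-P(G)P(H)|$ over $G\in\sigma(\tau_t:t\le0)$ and $H\in\sigma(\tau_t:t\ge h)$. For complex random variables, we put $\Cov(V,W)=E[VW]-E[V]E[W]$, without conjugation. The following inequality is classical \citep{vr59}.

\begin{lem}
\label{lem:cov}
Let $V$ be a bounded function of $(\tau_t)_{t\le j}$, and $W$ a bounded function of $(\tau_t)_{t\ge j+h}$. Then $|\Cov(V,W)|\le16\,\|V\|_\infty\|W\|_\infty\,\alpha_h$.
\end{lem}

\begin{proof}
If $V$ and $W$ take values in $[0,1]$, then
\[
\Cov(V,W)=\int_0^1\!\!\int_0^1\big(P(V>r,W>s)-P(V>r)P(W>s)\big)\,dr\,ds
\]
has modulus at most $\alpha_h$. A complex variable bounded by~1 is a combination of four such variables with coefficients $\pm1,\pm\ii$.
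\end{proof}

\subsection{The position of the median}

Define the letter $w_t$ to be $\w F$, $\w M$, or $\w L$ according as the median of $(X_t,X_{t+1},X_{t+2})$ is its first, middle, or last entry. Let $\eta_t$ be the sign of $X_{t+1}-X_t$. Since $\w M$ means that the segment is monotone,
\begin{equation}
\label{eq:sign}
\eta_{t+1}=\eta_t\ \text{ if } w_t=\w M,\qquad \eta_{t+1}=-\eta_t\ \text{ otherwise.}
\end{equation}
If $\eta_{t+1}=1$, each letter determines its OP, and the definition of $\tau_t$ gives
\[
\begin{array}{c|ccc}
\toprule
\pi_t\ \backslash\ \pi_{t+1} & \w F:(3,1,2) & \w M:(1,2,3) & \w L:(1,3,2)\\
\midrule
\w F:(2,1,3) & \pi^{[6]} & \pi^{[3]} & \pi^{[4]}\\
\w M:(1,2,3) & \pi^{[5]} & \pi^{[1]} & \pi^{[2]}\\
\w L:(2,3,1) & \pi^{[4]} & \pi^{[5]} & \pi^{[6]}\\
\bottomrule
\end{array}
\]
Negating the data preserves the letters, flips $\eta_{t+1}$, and reverses both OPs. It therefore conjugates $\tau_t$ by $(3,2,1)$, which exchanges $\pi^{[2]}\leftrightarrow\pi^{[3]}$ and $\pi^{[4]}\leftrightarrow\pi^{[5]}$. This settles the case $\eta_{t+1}=-1$. Writing $[\w{ML}]$ for the indicator of $w_tw_{t+1}=\w{ML}$, and so on, we obtain
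\begin{equation}
\label{eq:UAB}
\begin{aligned}
\fU_t&:=(Z_{t,1},\ Z_{t,2}+Z_{t,3},\ Z_{t,6})^\top=\big([\w{MM}],\ [\w{ML}]+[\w{FM}],\ [\w{FF}]+[\w{LL}]\big)^\top,\\
A_t&:=Z_{t,2}-Z_{t,3}=\eta_{t+1}\big([\w{ML}]-[\w{FM}]\big),\\
B_t&:=Z_{t,4}-Z_{t,5}=\eta_{t+1}\big([\w{FL}]+[\w{LF}]-[\w{MF}]-[\w{LM}]\big).
\end{aligned}
\end{equation}
As the entries of $\fZ_t$ sum to~1, these variables determine $\fZ_t$ affinely. Reading $(X_t,\ldots,X_{t+3})$ backwards reverses the word $w_tw_{t+1}$, exchanges $\w F\leftrightarrow\w L$, and flips~$\eta_{t+1}$. Hence, \eqref{eq:UAB} has two symmetries:
\begin{equation}
\label{eq:sym}
\begin{aligned}
\text{negation:}\quad&(\fU,A,B)\mapsto(\fU,-A,-B),\\
\text{time reversal:}\quad&(\fU,A,B)\mapsto(\fU,A,-B).
\end{aligned}
\end{equation}

\section{Distributional Properties of Transcripts}
\label{sec:dist}

Throughout this section, $(X_t)$ is \iid\ and continuously distributed. Applying the distribution function does not change the OPs, so we take $X_t$ to be uniform on $(0,1)$. Negation (now $X_t\mapsto1-X_t$) and time reversal then preserve the law of the process.

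\subsection{Marginal Distribution of Transcripts}

The pair $(X_t,X_{t+1})$ cuts $(0,1)$ into three intervals. Let $x$ be the length of the outer interval ending at $X_t$, let $y$ be the length of the inner one, and let $z$ be the length of the outer interval ending at $X_{t+1}$. Then $(x,y,z)$ is uniform on the simplex $x+y+z=1$, so Dirichlet's integral gives
\begin{equation}
\label{eq:mom}
E[x^iy^jz^k]=\frac{2\,i!\,j!\,k!}{(i+j+k+2)!}.
\end{equation}
Thus, a monomial of degree $2$, $3$, or $4$ has mean $i!\,j!\,k!$ divided by $12$, $60$, or $360$, respectively. Given the pair, the interval into which a neighboring observation falls determines the corresponding letter:
\begin{equation}
\label{eq:letters}
\begin{aligned}
w_t&=\w F,\w M,\w L\quad\text{with probabilities }x,z,y,\\
w_{t-1}&=\w F,\w M,\w L\quad\text{with probabilities }y,x,z.
\end{aligned}
\end{equation}

\begin{lem}
\label{lem:table}
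Given $(X_t,X_{t+1})$, the probabilities of the words $w_tw_{t+1}$ are
\[
\begin{array}{c|ccc}
\toprule
w_t\ \backslash\ w_{t+1} & \w F & \w M & \w L\\
\midrule
\w F & xz & x^2/2 & xy+x^2/2\\
\w M & (x+y)z & z^2/2 & z^2/2\\
\w L & yz & xy+y^2/2 & y^2/2\\
\bottomrule
\end{array}
\]
\end{lem}

\begin{proof}
Put $s=|X_{t+2}-X_{t+1}|$. For $w_t=\w F,\w M,\w L$, it ranges over $(y,x+y)$, $(0,z)$, $(0,y)$, respectively, with density~1. The three lengths belonging to $(X_{t+1},X_{t+2})$ are $(x+y,\,s,\,z-s)$ if $w_t=\w M$, and $(z,\,s,\,x+y-s)$ otherwise. Apply \eqref{eq:letters} to this pair and integrate over~$s$.
\end{proof}

By \eqref{eq:sign}, \eqref{eq:UAB}, and Lemma~\ref{lem:table}, the conditional means of $\fU_t,A_t,B_t$ given $(X_t,X_{t+1})$ are $\fg_U$, $\eta_tg_A$, $\eta_tg_B$, where
\begin{equation}
\label{eq:g}
\begin{gathered}
\fg_U(x,y,z)=\tfrac12\big(z^2,\ x^2+z^2,\ 2xz+y^2\big)^\top,\\
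g_A(x,y,z)=\tfrac12(x^2+z^2),\qquad g_B(x,y,z)=\tfrac12(y^2-x^2)-xz-2yz.
\end{gathered}
\end{equation}
Now \eqref{eq:mom} yields $\fmu:=E[\fU_t]=\frac1{12}(1,2,2)^\top$, and negation yields $E[A_t]=E[B_t]=0$. Therefore,
\begin{equation}
\label{eq:marg}
\fp_\tau=\tfrac1{24}(2,2,2,7,7,4)^\top,\quad \fp_\rC=\tfrac1{12}(1,4,7)^\top,\quad \fp_\rK=\tfrac1{12}(1,2,7,2)^\top.
\end{equation}

\subsection{Bivariate Moments of Transcripts}

Transcripts at lag $h\ge4$ involve disjoint observations and are independent. The remaining lags are covered by the next result.

\begin{prop}
\label{prop:lags}
If $(X_t)$ is \iid, then
\[
\begin{array}{c|ccc}
\toprule
h & E[\fU_0\fU_h^\top] & E[A_0A_h] & E[B_0B_h]\\
\midrule
0 & \diag(\fmu) & 1/6 & 7/12\\[1ex]
1 & \frac1{60}\left(\begin{smallmatrix}1&1&0\\1&1&1\\0&1&2\end{smallmatrix}\right) & -1/60 & 1/6\\[2ex]
2 & \frac1{360}\left(\begin{smallmatrix}1&7&4\\7&14&8\\4&8&12\end{smallmatrix}\right) & -7/180 & 29/360\\[2ex]
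3 & \fmu\fmu^\top+\frac1{720}\diag(1,0,0) & 1/252 & -19/2520\\
\bottomrule
\end{array}
\]
\end{prop}

\begin{proof}
Lag~0 is immediate from \eqref{eq:marg}.

\emph{Lag 1.} Given $(X_1,X_2)$, the letter $w_0$ and the word $w_1w_2$ are independent, with probabilities as in \eqref{eq:letters} and Lemma~\ref{lem:table}. By \eqref{eq:UAB}, $\fU_0\fU_1^\top$ is nonzero only if $w_0w_1w_2$ is one of
\[
\w{MMM},\ \w{MML},\ \w{FMM},\ \w{FML},\ \w{MLL},\ \w{FFM},\ \w{FFF},\ \w{LLL}.
\]
These words contribute to the entries $11,12,21,22,23,32,33,33$, respectively. Each has conditional probability $xyz$ or, up to permuting the variables, $x^2y/2$, and hence probability $1/60$. Next, $A_0A_1$ is nonzero only for $\w{FML}$, where it equals $-1$ by~\eqref{eq:sign}. Finally, $B_0B_1$ is nonzero for five words:
\[
\begin{array}{l|ccccc}
 & \w{FLF} & \w{FLM} & \w{LFL} & \w{MFL} & \w{LMF}\\
\midrule
B_0B_1 & -1 & 1 & -1 & 1 & 1\\
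\text{cond.\ prob.} & y^2z & xy^2+\frac12y^3 & xyz+\frac12x^2z & x^2y+\frac12x^3 & (x+y)z^2\\
60\times\text{prob.} & 2 & 5 & 2 & 5 & 4
\end{array}
\]
So $E[B_0B_1]=10/60$.

\emph{Lag 2.} Given $(X_2,X_3)$, the transcripts $\tau_0$ and $\tau_2$ are independent. Time reversal exchanges $x\leftrightarrow z$ and flips $\eta_2$. By \eqref{eq:sym}, the conditional means of $\fU_0,A_0,B_0$ are thus $\fg_U$, $-\eta_2g_A$, $\eta_2g_B$, evaluated at $(z,y,x)$. In particular,
\[
E[\fU_0\fU_2^\top]=\tfrac14\,E\big[(x^2,\ x^2+z^2,\ 2xz+y^2)^\top(z^2,\ x^2+z^2,\ 2xz+y^2)\big].
\]
Inserting the means $24,6,4,2$ (divided by $360$) of monomials of the forms $x^4$, $x^3y$, $x^2y^2$, $x^2yz$ gives the stated matrix. Since $g_A$ is the second entry of $\fg_U$, we also get $E[A_0A_2]=-14/360$. Multiplying $g_B(x,y,z)$ by the four terms $\frac12y^2$, $-\frac12z^2$, $-xz$, $-2xy$ of $g_B(z,y,x)$ gives $E[B_0B_2]=(-2+9+10+12)/360$.

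\emph{Lag 3.} Fix $X_0=r$ and put $q=1-r$. On $\{\eta_0=1\}$, we have $x=r$ and $z=q-y$, where $y$ ranges over $(0,q)$. The integrals of $\fg_U,g_A,g_B$ over $y$ are
\[
\tfrac16\big(q^3,\ q^3+3r^2q,\ q^3+3rq^2\big)^\top,\qquad \tfrac16(q^3+3r^2q),\qquad -\tfrac16(q^3+3rq).
\]
On $\{\eta_0=-1\}$, the roles of $r$ and $q$ are exchanged. Adding the two contributions for $\fU_0$ and subtracting them for $A_0,B_0$, we find with $v=r-q$ that
\[
E[\fU_0|X_0]=\Big(\frac{1+3v^2}{24},\frac16,\frac16\Big)^{\!\top},\quad E[A_0|X_0]=-\frac{v^3}6,\quad E[B_0|X_0]=\frac{3v+v^3}{24}.
\]
By time reversal, the same formulas hold given $X_3$, except that the last changes sign. Given $X_3$, the transcripts $\tau_0$ and $\tau_3$ are independent, and $v=2X_3-1$ is uniform on $(-1,1)$. So the only nonzero entry of $\Cov(\fU_0,\fU_3)$ is $\operatorname{Var}(v^2/8)=1/720$, while $E[A_0A_3]=E[v^6]/36=1/252$ and $E[B_0B_3]=-(3+\frac65+\frac17)/576=-19/2520$.
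\end{proof}

\numberwithin{thm}{section}

\section{Asymptotics of Transcript Statistics}
\label{sec:asym}

We now drop the \iid\ assumption and prove Theorem~4.1 of \citet{wa26}.

\begin{thm}
\label{thm:clt}
Suppose that $(\tau_t)$ is stationary with $\sum_{h\ge0}\alpha_h<\infty$. Then the series
\[
\fS_\tau=\diag(\fp_\tau)-\fp_\tau\fp_\tau^\top+\sum_{h=1}^\infty\big(\mathbf P_\tau(h)+\mathbf P_\tau(h)^\top-2\fp_\tau\fp_\tau^\top\big)
\]
converges absolutely, and $\sqrt n\,(\widehat\fp_\tau-\fp_\tau)\overset{d}{\to}\mathrm N(\boldsymbol0,\fS_\tau)$ as $n\to\infty$.
\end{thm}

\begin{proof}
The series equals $\sum_{h\in\mathbb Z}\Cov(\fZ_0,\fZ_h)$ and converges absolutely by Lemma~\ref{lem:cov}. Fix $\fu\in\mathbb R^6$, and put $Y_t=\fu^\top(\fZ_t-\fp_\tau)$ and $\gamma_h=E[Y_0Y_h]$. Then
\[
\sigma^2:=\fu^\top\fS_\tau\fu=\gamma_0+2\sum_{h\ge1}\gamma_h=\lim_{n\to\infty}\tfrac1n\operatorname{Var}(Y_1+\cdots+Y_n)\ge0.
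\]
Let $\theta=n^{-1/2}$ and $\varphi_k=E\big[e^{\ii\theta(Y_1+\cdots+Y_k)}\big]$. By L\'evy's continuity theorem, it suffices to show that $\varphi_n\to e^{-\sigma^2/2}$. All $O$-bounds below hold surely, with constants depending only on~$\fu$. In particular, $Y_t=O(1)$ and $\gamma_h=O(\alpha_h)$.

Fix $0\le k<n$. For $j\ge0$, define
\[
\xi_j=e^{\ii\theta Y_j}-1,\qquad W_j=e^{\ii\theta(Y_{j+1}+\cdots+Y_k)}\quad(W_j=1\text{ for }j\ge k).
\]
Then $\xi_j=\ii\theta Y_j+O(\theta^2)$, $W_j=W_0+O(j\theta)$, and $E[W_0]=\varphi_k$. Stationarity gives $\varphi_{k+1}=E[(1+\xi_0)W_0]$, and telescoping gives $W_0=1+\sum_{h=1}^k\xi_hW_h$. Hence,
\begin{equation}
\label{eq:rec}
\varphi_{k+1}=(1+E[\xi_0])\,\varphi_k+\sum_{h=1}^k\Cov(\xi_0,\xi_hW_h),
\end{equation}
where $E[\xi_0]=-\frac12\theta^2\gamma_0+O(\theta^3)$.

We bound $R_h:=\theta^{-2}\Cov(\xi_0,\xi_hW_h)+\gamma_h\varphi_k$ in two ways. First, $R_h=O(\alpha_h)$ by Lemma~\ref{lem:cov}. Second, with $\ell=\lceil n^{1/4}\rceil$,
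\begin{align*}
\theta^{-2}\Cov(\xi_0,\xi_hW_h)
&=-E[Y_0Y_hW_{h+\ell}]+O\big((h+\ell)\theta\big)\\
&=-\gamma_h\,E[W_{h+\ell}]+O\big((h+\ell)\theta+\alpha_\ell\big)\\
&=-\gamma_h\,\varphi_k+O\big((h+\ell)\theta+\alpha_\ell\big).
\end{align*}
Here, the middle line is Lemma~\ref{lem:cov}, and the other two use the above estimates for $\xi_j$ and $W_j$. Thus, $\sum_{h=1}^k|R_h|=O(\delta_n)$, where
\[
\delta_n:=\sum_{h\ge1}\min\big\{\alpha_h,\ (h+\ell)\theta+\alpha_\ell\big\}\ \longrightarrow\ 0
\]
by dominated convergence. So \eqref{eq:rec} becomes
\[
\varphi_{k+1}=\Big(1-\frac{\sigma^2}{2n}\Big)\varphi_k+\frac1n\,O\Big(\theta+\delta_n+\sum_{h>k}\alpha_h\Big).
\]
For $n\ge\sigma^2$, the factor in front of $\varphi_k$ lies in $[0,1]$. Iterating from $\varphi_0=1$ yields
\[
\varphi_n=\Big(1-\frac{\sigma^2}{2n}\Big)^n+O\Big(\theta+\delta_n+\frac1n\sum_{k=0}^{n-1}\sum_{h>k}\alpha_h\Big).
\]
The last term is a Ces\`aro mean of a null sequence, so $\varphi_n\to e^{-\sigma^2/2}$.
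\end{proof}

The proof needs no separate treatment of $\sigma^2=0$. It uses only that $\fZ_t$ is a bounded function of $\tau_t$, so it applies verbatim to OPs of any length and to any coupling delay. We next recover Corollaries~4.2--4.4 of \citet{wa26}.

\begin{cor}
\label{cor:iid}
Let $(X_t)$ be \iid\ and continuously distributed. Then $\sqrt n\,(\widehat\fp_\tau-\fp_\tau)$, $\sqrt n\,(\widehat\fp_\rC-\fp_\rC)$, and $\sqrt n\,(\widehat\fp_\rK-\fp_\rK)$, with centerings \eqref{eq:marg}, have centered normal limits with covariance matrices
\[
\fS_\tau=\frac1{20\,160}\begin{pmatrix}
1820&28&28&-462&-462&-952\\
28&1020&380&-406&-406&-616\\
28&380&1020&-406&-406&-616\\
-462&-406&-406&6259&-4453&-532\\
-462&-406&-406&-4453&6259&-532\\
-952&-616&-616&-532&-532&3248
\end{pmatrix},
\]
\[
\fS_\rC=\frac1{720}\left(\begin{smallmatrix}65&-32&-33\\-32&128&-96\\-33&-96&129\end{smallmatrix}\right),\qquad
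\fS_\rK=\frac1{720}\left(\begin{smallmatrix}65&2&-33&-34\\2&100&-58&-44\\-33&-58&129&-38\\-34&-44&-38&116\end{smallmatrix}\right),
\]
of ranks $5$, $2$, and $3$, respectively. The sample means of the distances satisfy
\[
\sqrt n\,\big(\overline{d_\rC}-\tfrac32\big)\overset{d}{\to}\mathrm N\big(0,\tfrac{13}{36}\big),\qquad
\sqrt n\,\big(\overline{d_\rK}-\tfrac{11}6\big)\overset{d}{\to}\mathrm N\big(0,\tfrac{59}{60}\big).
\]
\end{cor}

\begin{proof}
Theorem~\ref{thm:clt} applies because $\alpha_h=0$ for $h\ge4$. The limiting covariance matrix for the sample means of $(\fU_t,A_t,B_t)$ is the sum of their autocovariance matrices over all $h\in\mathbb Z$. By negation, every $\fU_s$ is uncorrelated with every $A_t$ and $B_t$. By time reversal, $E[A_0B_h]=-E[A_0B_{-h}]$, so these terms cancel. The sum is therefore block diagonal, and Proposition~\ref{prop:lags} gives the blocks:
\begin{align*}
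\fS_U&=\frac1{720}\left(\begin{smallmatrix}65&2&-34\\2&100&-44\\-34&-44&116\end{smallmatrix}\right),\\
\sigma_A^2&=\tfrac16+2\big(-\tfrac1{60}-\tfrac7{180}+\tfrac1{252}\big)=\tfrac4{63},\\
\sigma_B^2&=\tfrac7{12}+2\big(\tfrac16+\tfrac{29}{360}-\tfrac{19}{2520}\big)=\tfrac{1339}{1260}.
\end{align*}
All three are positive definite, $\fS_U$ being strictly diagonally dominant. This implies the stated ranks.

Omitting the index~$t$, the indicators of $d_\rK=0,1,2,3$ are $U_1,U_2,D,U_3$ with $D=1-U_1-U_2-U_3$. So $\fS_\rK$ arises from $\fS_U$ by inserting a third row and column that make all row and column sums zero. Merging the classes $d_\rK=1$ and $d_\rK=3$ gives $\fS_\rC$. Moreover,
\[
\fZ=\Big(U_1,\ \frac{U_2+A}2,\ \frac{U_2-A}2,\ \frac{D+B}2,\ \frac{D-B}2,\ U_3\Big)^{\!\top}.
\]
Thus, $\fS_\tau$ arises from $\fS_\rK$ by splitting each of the two middle rows and columns into equal halves, and then adding $\frac14\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ times $\sigma_A^2$ and $\sigma_B^2$ to the two resulting diagonal blocks. In units of $1/20\,160$, these blocks have the entries $700\pm320$ and $903\pm5356$. Finally, $d_\rC=2-(2,1,1)\,\fU$ and $d_\rK=2-(2,1,-1)\,\fU$, which gives the variances $260/720$ and $708/720$.
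\end{proof}

The remaining six tests compare a frequency vector $\widehat\fp$ with its null value $\fp$ from \eqref{eq:marg}, by means of $\Delta=\sum_i(\hat p_i-p_i)^2/p_i$ or $H=-\sum_i\hat p_i\ln(\hat p_i/p_i)$. The following is Proposition~4.5 of \citet{wa26}, with an exact equation for the three weights that are given numerically there.

\begin{prop}
Under the assumptions of Corollary~\ref{cor:iid}, both $n\Delta$ and $-2nH$ converge in distribution to $\sum_i\lambda_i\chi^2_{1;i}$ with independent $\chi^2_1$-variables, where the weights $\lambda_i$ are
\begin{itemize}
\item[(a)] $\frac65$ and $\frac{76}{105}$ for the Cayley distance;
\item[(b)] the roots of $1575\lambda^3-5025\lambda^2+5051\lambda-1619$, approximately $1.5468$, $0.9260$, and $0.7177$, for the Kendall distance;
\item[(c)] the three weights in (b) together with $\frac8{21}$ and $\frac{1339}{735}$ for transcripts.
\end{itemize}
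\end{prop}

\begin{proof}
Since $\widehat\fp-\fp=O_P(n^{-1/2})$, Taylor's formula gives $-2nH=n\Delta+o_P(1)$. Diagonalizing the limiting quadratic form shows that the weights are the nonzero eigenvalues of $\fS\diag(\fp)^{-1}$. Expanding the characteristic polynomials for $\fS_\rC$ and $\fS_\rK$ gives (a) and~(b). For (c), the identity $a^2+b^2=\frac12(a+b)^2+\frac12(a-b)^2$ yields
\[
\Delta_\tau=\Delta_\rK+6\,\overline A^{\,2}+\tfrac{12}7\,\overline B^{\,2},
\]
where bars denote sample means. By the block structure found above, the three terms have independent limits after multiplication by~$n$. The two additional weights are thus $6\sigma_A^2$ and $\frac{12}7\sigma_B^2$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have re-derived the asymptotic theory of \citet{wa26} under its original assumptions. The CLT reduces to the recursion \eqref{eq:rec}, and the covariance matrix under independence reduces to the nine polynomials of Lemma~\ref{lem:table}. The block structure also explains why the three weights of the Kendall statistics reappear among the five weights of the transcript statistics.

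The coding of Section~\ref{sec:prelim} does not rely on independence, and the block structure persists for every process covered by Theorem~\ref{thm:clt} whose law is invariant under negation and time reversal. It may therefore help to obtain explicit covariance matrices under alternatives such as the symmetric random walk, which we leave for future research.

\end{document}
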